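\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fm}{\mathfrak{m}}

\begin{document}

\title{Random Polynomial Manifolds of Any Degree Have the Expected Kernel Rank in Large Ambient Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernelized matrix factorization rests on a rank formula. Suppose the $n$ columns of a matrix are drawn in equal numbers from $k$ random polynomial maps $\R^r\to\R^m$ of degree $p$. Then the feature matrix of the inhomogeneous polynomial kernel of degree $q$ should have rank $\min\{\binom{m+q}{q},n,k\binom{r+pq}{r}\}$. The upper bound is a dimension count, but equality can fail. We prove that equality holds almost surely for all $p$, $q$, $k$, and $n$ once $m$ is at least a large constant $m_0(r)$ that depends only on the latent dimension. This includes a single manifold of arbitrarily high degree, whose data matrix has full rank. It follows that a general projection of any $r$-dimensional Veronese variety to $\mathbb{P}^m$, $m\ge m_0(r)$, has maximal rank. In the same range of $m$, for minimal exact factorizations of enough clean samples, we determine the kernel degree at which clustering becomes exact, and a degree from which $\ell_0$ decoding corrects every pattern of fewer than $(m-2r)/2$ errors in a new sample.
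\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{ow-rank} methods such as robust PCA \cite{RPCA} remove gross errors by exploiting linear relations among the coordinates of the data. Points on a strongly curved manifold may satisfy no linear relation at all. Fan, Yang, and Udell \cite{FYU} therefore factor a kernel feature matrix, $\phi(\bm X)\simeq\phi(\bm D)\bm C$, and use the factors for dictionary learning, denoising, and clustering. Their model is justified by a formula from \cite{FU}: when $\bm X\in\R^{m\times n}$ is sampled from $k$ random polynomial maps of degree $p$ in $r\ll m$ latent variables, and the kernel has degree $q$,
\begin{equation}\label{eq:formula}
\textup{rank}(\phi(\bm X))=\min\Big\{\tbinom{m+q}{q},\ n,\ k\tbinom{r+pq}{r}\Big\}.
\end{equation}
The formula predicts how many atoms the dictionary needs and which kernel degrees can see the structure in the data.

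The inequality ``$\le$'' in \eqref{eq:formula} is immediate. The reverse inequality says that the manifolds satisfy no polynomial equations beyond those forced by counting. In algebraic geometry this is called a maximal rank statement, and it is false for some small $m$. The case that motivates nonlinear factorization is large $p$. There $\bm X$ has full rank even for $k=1$, and one connected manifold has to account for the whole rank of $\phi(\bm X)$.

In this paper we prove \eqref{eq:formula} whenever $m$ is large in terms of $r$ alone. The degree of the manifolds, their number, and the degree of the kernel are unrestricted.

\section{Related work and our contribution}
\subsection{Rank of polynomial features}
Polynomial features are used for subspace clustering \cite{GPCA} and high-rank matrix completion \cite{VMC,LADMC,FU}. Their rank on a variety is its Hilbert function \cite{LADMC,AP}. The argument for \eqref{eq:formula} with $k=1$ in \cite{FU} factors $\phi(\bm X)$ through a coefficient matrix and asserts that this matrix generically has full rank. Its entries are algebraically dependent, and the assertion can fail (Remark \ref{rem:fail}).

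\subsection{Maximal rank problems}
For curves the theory is well developed. Hirschowitz \cite{Hir} proved that general rational curves in $\mathbb{P}^3$ have maximal rank, Ballico and Ellia \cite{BE} treated nonspecial curves in higher dimensions, and Larson \cite{Lar} proved the maximal rank conjecture for general curves. Hartshorne and Hirschowitz \cite{HH} treated unions of lines. The extension to disjoint linear spaces, which corresponds to $p=1$, was conjectured in \cite{CCG}; see \cite{HHT} for recent regularity bounds. For $k=1$ the problem is essentially to find the Hilbert function of an algebra generated by generic forms, which Boij and Conca \cite{BC} studied. For $r\ge2$ we know of no earlier result that covers all $p$ and $q$ in a fixed ambient dimension.

We use several existing ideas. The stationarity argument of \AA dlandsvik \cite{Adl} and Nenashev \cite{Nen}, in the form given by Blomenhofer and Casarotti \cite{BlC}, finds the rank of many exchangeable pieces up to an error. Specializing into a subspace and recovering derivative conditions in a limit come from the Horace method \cite{HH,AH}. Our rescaling near grid points is a deformation to the normal cone \cite{Ful}.

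\subsection{Contributions of this paper}
First, we prove \eqref{eq:formula} for $m\ge m_0(r)$. The main new step turns a connected manifold of high degree into many exchangeable patches without losing any dimension. Second, we deduce an $r$-dimensional analogue of the maximal rank theorem for rational curves, for $m\ge m_0(r)$. Third, in the same range, we derive thresholds in the kernel degree for the tasks in \cite{FYU}. These concern exact factorizations of clean training data. We do not analyze the nonconvex algorithm of \cite{FYU}. All proofs are in the Appendix.

\section{Rank in kernel feature space}
\subsection{Model and main result}
Let $f^{(1)},\ldots,f^{(k)}:\R^r\to\R^m$ be polynomial maps of degree at most $p$, with constant terms. For each $j$, the matrix $\bm X$ has $n/k$ columns of the form $f^{(j)}(\bm z)$. We assume that all coefficients and all $n$ latent vectors have a joint density. Let $\phi$ be the feature map of $(\bm x^\top\bm x'+c)^q$ with $c>0$. Its coordinates are nonzero multiples of the monomials of degree at most $q$.

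Let $\cP_t$ be the space of polynomials of degree at most $t$ in $r$ variables, and $\cR$ that of degree at most $q$ in $m$ variables. Put
\[
\pi(t)=\dim\cP_t=\tbinom{t+r}{r},\qquad h=\pi(pq),\qquad N=\dim\cR=\tbinom{m+q}{q},
\]
and define
\[
\Phi_f:\cR\to(\cP_{pq})^k,\qquad F\mapsto(F\circ f^{(1)},\ldots,F\circ f^{(k)}).
\]
A property holds \emph{generically} if it holds outside a proper algebraic subset of the parameter space. The rank of a matrix with polynomial entries is generically at its maximum, and rank cannot increase in a limit.

\begin{theorem}\label{thm:main}
For every $r\ge1$ there is $m_0(r)$ such that the following hold for all $m\ge m_0(r)$ and all $p,q,k\ge1$.
\begin{enumerate}
\item[(i)] For generic $f$, the rank of $\Phi_f$ is $\min\{N,kh\}$.
\item[(ii)] For every multiple $n$ of $k$, formula \eqref{eq:formula} holds almost surely.
\end{enumerate}
\end{theorem}

After homogenizing, $(1,f_1,\ldots,f_m)$ is a special tuple of $m+1$ forms of degree $p$. The case $k=1$ therefore gives the following.

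\begin{corollary}\label{cor:ver}
Let $m\ge m_0(r)$ and $p,q\ge1$. The monomials of degree $q$ in $m+1$ generic forms of degree $p$ in $r+1$ variables are either linearly independent or span all forms of degree $pq$. In particular, a general projection to $\mathbb{P}^m$ of any $r$-dimensional Veronese variety has maximal rank.
\end{corollary}

\begin{remark}\label{rem:fail}
\textup{A condition on $m$ is necessary. If $r<m\le2r$, two generic affine $r$-planes meet, so \eqref{eq:formula} fails for $p=1$, $k=2$, and large $q$ and $n$. It also fails for $(r,m,p,q,k)=(3,7,2,2,1)$, by an example in \cite{BC}. The annihilator of eight generic quadrics in four variables is a pencil that can be diagonalized over $\mathbb{C}$. Their span then contains all $z_iz_j$ with $i\ne j$. The relations $(z_0z_1)(z_2z_3)=(z_0z_2)(z_1z_3)=(z_0z_3)(z_1z_2)$ give rank at most $34$, whereas $N=36$ and $h=35$. Our $m_0(r)$ is far larger than these examples require, and does not reach the dimensions of the synthetic experiments in \cite{FYU}.}
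\end{remark}

\subsection{Three tools}
Let $\cI$ be a finite-dimensional space of polynomials. A \emph{family} is a linear map $T_\theta$ on $\cI$ that depends polynomially on a parameter $\theta$ in a real vector space. For a subspace $J\subseteq\cI$, let $\rho(J)$ be the generic rank of $T_\theta|_J$. We require $\rho(J)>0$ for $J\ne0$. A \emph{symmetry group} $G$ acts linearly on $\cI$ and by invertible affine maps on the parameters, with $\ker T_{g\theta}=g\ker T_\theta$. The first lemma extends the stationarity argument of \cite{BlC} to reducible representations.

\begin{lemma}\label{lem:stat}
Let $w=\rho(\cI)$, and let $\varrho_i$ be the generic rank of $(T_{\theta_1},\ldots,T_{\theta_i})$. Assume one of the following.
\begin{enumerate}
\item[(a)] Every $G$-invariant $J$ with $0\ne J\ne\cI$ satisfies $\dim J<(\dim\cI-w^2)\rho(J)/w$.
\item[(b)] $\cI=\cR$, $G$ is the affine group of $\R^m$, and each $\ker T_\theta$ is the intersection of an ideal with $\cR$.
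\end{enumerate}
Then $\varrho_i\ge\min\{\dim\cI,\ iw-w^2\}$ for all $i$, and $\varrho_i=iw$ if $iw\le\dim\cI-w^2$.
\end{lemma}

The second lemma is a consequence of Rado's theorem.

\begin{lemma}\label{lem:rado}
Let $U$ be a subspace and $Y_1,\ldots,Y_l$ nonempty subsets of a finite-dimensional space. Suppose $\dim(U+\textup{span}\bigcup_{i\in B}Y_i)=\varphi(|B|)$ depends only on $|B|$. For every $t\ge1$ one can choose $t$ vectors from each $Y_i$ that, together with $U$, span a space of dimension $\min\{\dim U+tl,\ \varphi(l)\}$.
\end{lemma}

The third is a coarse surjectivity statement. Its loss depends on the degree of the products but not on the size of the polytope. Write $H(M,u)=\binom{M+u-1}{u}$.

\begin{lemma}\label{lem:rough}
For every $d$ there is $b$ with the following property. Let $Q\subset\R^d$ be a product of positive integer dilates of standard simplices, and let $A_u$ be the span of the monomials with exponents in $uQ$. If $u\ge2$ and $H(M,u)\ge u^b\,k\dim A_1$, then the monomials of degree $u$ in $M$ generic elements of $(A_1)^k$ span $(A_u)^k$. Here $k$-tuples are multiplied componentwise.
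\end{lemma}

We also use an elementary growth bound. For every $b$ and all sufficiently large $M$,
\begin{equation}\label{eq:growth}
H(M,u)\ge H(M,u-1)\ge u^b\qquad\text{for all }u\ge2.
\end{equation}
Indeed, $H(M,u-1)$ is a polynomial of degree $M-1$ in $u$, and it increases to infinity with $M$ for each $u\ge2$.

\section{Cutting a manifold into patches}\label{sec:cut}
\subsection{Constants and components of low degree}
The proof of Theorem \ref{thm:main} reduces to
\begin{equation}\label{eq:window}
q\ge2,\qquad N/2<kh\le2^rN,
\end{equation}
which we assume throughout this section. We choose integers $K,a,q_0,m_0$ in this order, each large in terms of $r$ and the earlier ones, and assume $m\ge m_0$. By \eqref{eq:growth} we may require
\begin{equation}\label{eq:K}
K\ge13r(r+1),\qquad \tbinom{q+K}{K}\ge(240rq^2)^r\quad\text{for all }q\ge2.
\end{equation}
Put
\[
L=q^a,\qquad \Pi=\pi(qL-1),\qquad
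u_0=\begin{cases}0,&q<q_0,\\ \lceil\sqrt q\,\rceil,&q\ge q_0.\end{cases}
\]
Then $L\le\Pi\le(qL)^r$. We take $q_0$ so large that $r+1\le u_0\le q/2$ for $q\ge q_0$. Because $m_0$ is chosen last, \eqref{eq:growth} lets us assume that $N$ exceeds any fixed power of $q$, and hence of $L$ and $\Pi$. We also take $m_0\ge2\cdot3^r+1$, so that
\begin{equation}\label{eq:ratio}
(1+m/v)(1-1/v)^r\ge1+1/v\qquad\text{for all }v\ge2.
\end{equation}

If $p$ is small, \eqref{eq:window} forces $k$ to be large, and the three tools suffice.

\begin{lemma}\label{lem:low}
If $p<(L+r)^2$, the generic rank of $\Phi_f$ is $\min\{N,kh\}$.
\end{lemma}

From now on let $p\ge(L+r)^2$. We will magnify each manifold near the points of a grid. The limit consists of many patches of degree $L$ and a small remainder at infinity that ties them together. We place the remainder in a coordinate subspace and make every patch meet that subspace in several freely movable points. These points saturate the subspace, so the remainder no longer affects the rank and the patches become exchangeable. Finally we lift the surplus points off the subspace. Each gives one derivative condition, and these conditions remove the error $w^2$ in Lemma \ref{lem:stat}.

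\subsection{Choice of the subspace}
Let $\ell$ be the least nonnegative integer such that $N_0:=\binom{m-\ell+q}{q}$ satisfies $N/N_0\ge\binom{q+K}{K}$. Put $\mu=m-\ell$ and write the coordinates of $\R^m$ as $(x,y)\in\R^\mu\times\R^\ell$. Define
\[
\cI=\{F\in\cR:F(x,0)\equiv0\},\qquad N'=\dim\cI=N-N_0 .
\]
Let $t_j$ be the number of monomials in $\cR$ of degree $j$ in $y$. Let $t_*$ be the number of degree less than $u_0$ in $x$.

\begin{lemma}\label{lem:count}
The following hold.
\begin{enumerate}
\item[(i)] $N/N_0\le(q+1)^{K+1}$ and $\ell\ge K$. As $m\to\infty$, we have $\mu\to\infty$ uniformly in $q$, and $\ell\to\infty$ for each fixed $q$.
\item[(ii)] $t_1+\cdots+t_{j-1}\ge13N_0(\pi(j-1)-1)$ for $2\le j\le q$.
\item[(iii)] $t_*\le N/(q^{r+5}\Pi)$.
\end{enumerate}
\end{lemma}

\subsection{Patches and remainder}
For an integer $s\ge1$, let $g_i=\prod_{v=1}^s(z_i-v)$ for $1\le i\le r$. Let $\fg_s$ be their linear span and $\fm_s$ the ideal they generate, which is the ideal of the grid $\{1,\ldots,s\}^r$. A product of spaces means the span of the products. The quotient $\R[z]/\fm_s^j$ records the Taylor terms of order less than $j$ at all grid points and has dimension $s^r\pi(j-1)$.

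The polynomials $z^\beta g^\gamma$ with $0\le\beta_i<s$ form a basis of $\R[z]$, since each monomial is the top-degree part of exactly one of them. Those with $|\gamma|\ge j$ lie in $\fm_s^j$, and they span it by comparison of codimensions. Hence
\begin{equation}\label{eq:grid}
\fm_s^j\cap\cP_{t+js}=\fg_s^j\cP_t,\qquad\quad
\cP_t\to\R[z]/\fm_s^j\ \text{ is onto if }t\ge s(j+r-1).
\end{equation}

Now take $s=\lfloor p/(L+r)\rfloor$ and $\Delta=p-sL$. Since $s\ge L+r$, we have $rs\le\Delta\le(r+1)s$. A \emph{site} is a component together with a grid point. There are $\kappa=ks^r$ sites. The remainder is described by the spaces of $k$-tuples
\[
S_u=(\fm_s^{uL}\cap\cP_{up})^k=(\fg_s^{uL}\cP_{u\Delta})^k .
\]
Let $F^{\rm top}$ denote the homogeneous part of degree $q$ of $F\in\cR$.

\begin{lemma}\label{lem:cut}
Let $\sigma\in(S_1)^\mu$. For each site $i$, let $y_i\in(\cP_{L-1})^\ell$, and let $x_i\in(\cP_L)^\mu$ have as its part of degree $L$ the Taylor term of order $L$ of $\sigma$ at that site. Then the generic rank of $\Phi_f$ is at least the rank of
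\begin{equation}\label{eq:limit}
F\mapsto\big(F^{\rm top}(\sigma,0),\ F(x_1,y_1),\ldots,F(x_\kappa,y_\kappa)\big).
\end{equation}
\end{lemma}

The next lemma shows that the remainder fits into the subspace. It also fixes the number $\zeta$ of points at which each patch will meet the subspace.

\begin{lemma}\label{lem:sea}
For generic $\sigma\in(S_1)^\mu$, the map $F\mapsto F^{\rm top}(\sigma,0)$ is onto $S_q$. Moreover, $kh=\dim S_q+\kappa\Pi$ and $\kappa\ge2\Pi^2$. The integers
\[
\zeta=\lceil(N_0-\dim S_q)/\kappa\rceil+1,\qquad e=\lceil\zeta^{1/r}\rceil
\]
satisfy $3\le\zeta\le6\Pi N_0/N$ and $e\le L/(20rq)$.
\end{lemma}

\subsection{Patches relative to the subspace}
Fix a set $Z\subseteq\{1,\ldots,e\}^r$ of $\zeta$ points, and three distinct points $P_1,P_2,P_3\in Z$. Let $\mathcal Y$ be the space of polynomials in $\cP_{L-1}$ that vanish on $Z$. For a parameter
\[
\theta=(x,y,v_1,v_2,v_3)\in(\cP_L)^\mu\times\mathcal Y^\ell\times(\R^\ell)^3
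\]
and $F\in\cI$, define
\[
T_\theta F=F(x,y),\qquad
T^+_\theta F=\Big(F(x,y),\ \big(\partial_{(0,v_j)}F(x(P_j),0)\big)_{j=1}^3\Big).
\]

\begin{lemma}\label{lem:stable}
The families $T$ and $T^+$ have generic ranks $w:=\Pi-\zeta$ and $w+3$. Both satisfy condition (a) of Lemma \ref{lem:stat} for the group of affine maps preserving $\{y=0\}$.
\end{lemma}

\section{Dictionary learning, denoising, and clustering}
Let $m\ge m_0(r)$, and let $q^*$ be the least $q\ge1$ with $k\binom{r+pq}{r}\le\binom{m+q}{q}$. By \eqref{eq:ratio}, this inequality holds for all $q\ge q^*$.

Call $\phi(\bm X)=\phi(\bm D)\bm C$ a \emph{minimal exact factorization} if $\bm D$ has as few columns as possible. For clustering we use the least squares affinity of \cite{FYU} in the limit of no penalty and before post-processing:
\[
\bm A=\lim_{\gamma\downarrow0}(\bm C^\top\bm C+\gamma\bm I)^{-1}\bm C^\top\bm C.
\]
This is the shape interaction matrix \cite{CK} of the features. Its graph joins $i$ and $j$ when $a_{ij}\ne0$. For a new noisy sample $\hat{\bm x}$ we consider the exact form of out-of-sample denoising,
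\begin{equation}\label{eq:decode}
\mathop{\textup{minimize}}_{\bm e}\ \Vert\bm e\Vert_0,\quad\textup{subject to}\ \phi(\hat{\bm x}-\bm e)\in\textup{range}(\phi(\bm D)).
\end{equation}

\begin{corollary}\label{cor:tasks}
Let $m\ge m_0(r)$ and $n/k>h$, and put $\mathcal M=\bigcup_jf^{(j)}(\R^r)$. Almost surely, every minimal exact factorization has $\min\{N,kh\}$ atoms and the following properties.
\begin{enumerate}
\item[(i)] If $q<q^*$, the graph of $\bm A$ is connected, and \eqref{eq:decode} returns $\bm e=\bm0$ for every $\hat{\bm x}$.
\item[(ii)] If $q\ge q^*$, the connected components of the graph of $\bm A$ are exactly the $k$ clusters.
\item[(iii)] If $q>\max\{q^*,r\}$, every atom lies on $\mathcal M$. Moreover, if $\hat{\bm x}=\bm x+\bm e$ with $\bm x\in\mathcal M$ and $\Vert\bm e\Vert_0<(m-2r)/2$, then $\bm e$ is the unique solution of \eqref{eq:decode}.
\end{enumerate}
\end{corollary}

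Thus, when $q^*\ge r$, the kernel of degree $q^*-1$ corrects no error, while the kernel of degree $q^*+1$ corrects errors in almost half of the coordinates. Part (iii) is also a polynomial-kernel counterpart of the observation in \cite{FYU} that the learned atoms look like real data.

\section{Conclusion}
We have proved the rank formula behind kernelized matrix factorization for random polynomial manifolds of every degree, provided the ambient dimension is large in terms of the latent dimension. The least possible $m_0(r)$ remains open; it is at least $2r+1$. Our argument gives no lower bound on the nonzero singular values of $\phi(\bm X)$. Such a bound would be needed to extend Corollary \ref{cor:tasks} to noisy training data.

\appendices
\section*{Appendix}

\subsection{Proof for Lemma \ref{lem:stat}}
\begin{proof}
Take independent Gaussian parameters, and let $W(\theta)\subseteq\cI^*$ be the row space of $T_\theta$. Put $U=W(\theta_1)+\cdots+W(\theta_{i-1})$. Almost surely
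\[
\delta_i:=\varrho_i-\varrho_{i-1}=w-\dim(W(\theta_0)\cap U).
\]
So $\delta_i$ is nonincreasing. It stays positive until the rank reaches $\dim\cI$, because $\rho(J)>0$ for $J\ne0$.

We claim that no value strictly between $0$ and $w$ occurs twice. The claim implies that these intermediate values sum to at most $w^2$, and so do their differences from $w$. This gives both conclusions.

Suppose $0<\delta_i=\delta_{i+1}<w$, with $i$ maximal. Almost surely $W(\theta_0)\cap U$ does not change when a new parameter is added to $U$. It therefore does not change when one parameter of $U$ is replaced by a new one, nor when all are replaced. So it lies in each of a sequence of independent copies of $U$.

A fixed vector lies in $U$ with probability $0$ or $1$, since membership is a rank condition. Let $\widetilde U$ be the subspace of vectors with probability $1$. As long as an intersection of copies of $U$ is larger than $\widetilde U$, the next copy almost surely lowers its dimension. Thus $\widetilde U$ is almost surely a finite intersection of copies, and $W(\theta_0)\cap U=W(\theta_0)\cap\widetilde U$.

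Let $J=\widetilde U^\perp$. Then $\rho(J)=\delta_i$, so $0\ne J\ne\cI$. The space $J$ is invariant because $G$ preserves null sets, and it almost surely contains the nonzero common kernel $U^\perp$.

In case (b), multiplying a nonzero element of $U^\perp$ by a monomial shows that $J$ contains a polynomial of degree exactly $q$. Invariance under $GL_m(\R)$ puts all forms of degree $q$ in $J$, and invariance under translations gives $J=\cR$. This is a contradiction.

In case (a), restrict the family to $J$. Its first increment is $\rho(J)$. Its $(i+1)$st increment is $\delta_{i+1}=\rho(J)$, because $J$ contains the common kernel. By monotonicity, $(i+1)\rho(J)\le\dim J$. Maximality of $i$ gives $\dim\cI\le(i+1)w+w^2$. Together these contradict (a).
\end{proof}

\subsection{Proof for Lemma \ref{lem:rado}}
\begin{proof}
The defect form of Rado's theorem \cite[Section 11.2]{Oxl} states that the largest rank obtained by choosing one vector from each of $l$ nonempty sets is $\min_B\{\textup{rank}(\bigcup_{i\in B}Y_i)+l-|B|\}$. Apply it modulo $U$, with $t$ copies of each set. The largest dimension is $\min_j\{\varphi(j)+t(l-j)\}$. By submodularity $\varphi$ is concave, so the minimum is attained at $j=0$ or $j=l$.
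\end{proof}

\subsection{Proof for Lemma \ref{lem:rough}}
\begin{proof}
We first degenerate along the alcove triangulation \cite{LP}. Replace the exponents in each simplex factor by their partial sums, and set $\alpha_0=0$. Then $Q$ is defined by integer bounds on differences $\alpha_i-\alpha_j$. Call two lattice points \emph{adjacent} if each such difference changes by at most one between them. A point is adjacent to itself.

Every lattice point $\alpha\in uQ$ is the sum of the $u$ pairwise adjacent points $\lfloor(\alpha+t\bm1)/u\rfloor\in Q$, $0\le t<u$. This multiset is unique. Indeed, in a pairwise adjacent multiset each coordinate takes at most two consecutive values, and the sets on which the coordinates take their larger values are nested. By strict convexity, it is also the unique decomposition of $\alpha$ into $u$ lattice points that minimizes the total of the weights $\omega(\beta)=\sum_{0\le i<j\le d}(\beta_i-\beta_j)^2$.

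A \emph{vertex} is a lattice point in one of $k$ copies of $Q$. Vertices in different copies are not adjacent. There are $\nu=k\dim A_1$ vertices. Multiply the coefficient of each vertex $\beta$ in our $M$ elements by $\varepsilon^{\omega(\beta)}$, divide each coordinate of $(A_u)^k$ by $\varepsilon$ raised to its minimal total weight, and let $\varepsilon\to0$. The products converge to the corresponding products in
\[
\R[X_v:v\text{ a vertex}]\big/(X_vX_{v'}:v,v'\text{ not adjacent}).
\]
It suffices to find $M$ linear forms whose monomials span degree $u$ of this ring.

Each vertex has at most $\chi=3^d$ neighbors. Since $H(M,u)\le u^{2M}$, the hypothesis gives $M\ge b/2$, so $M$ is large if $b$ is. Put
\[
\tau=\lceil M/(2u)\rceil,\quad M'=M-\chi^2-\tau\ge M/2,\quad w=H(\chi,u-1)\le u^\chi,\quad \nu'=\lfloor H(M',u-1)/w\rfloor-w.
\]
By \eqref{eq:growth}, $\nu'\ge H(M',u-1)/(2w)$. Also $\tau H(M,u-1)\ge H(M,u)/(2u)$, and
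\[
\frac{H(M',u-1)}{H(M,u-1)}=\prod_{i=0}^{u-2}\Big(1-\frac{\chi^2+\tau}{M+i}\Big)\ge\exp\big(-2(\chi^2+1)\ln u-1\big).
\]
Hence $\tau\nu'\ge\nu$ if $b$ is large in terms of $d$.

Greedily color the vertices with $\chi^2$ colors so that vertices of one color have disjoint neighborhoods. Subdivide the colors into at most $\chi^2+\tau$ classes of size at most $\nu'$. Take the form $\sum_{v\in B}X_v$ for each class $B$, together with $M'$ generic linear forms $\xi=(\xi_1,\ldots,\xi_{M'})$.

Apply Lemma \ref{lem:stat} to forms of degree $u-1$ on $\R^{M'}$, pulled back by linear maps $\R^\chi\to\R^{M'}$. Condition (a) is vacuous, since $GL_{M'}(\R)$ acts irreducibly. So $\nu'$ generic pullbacks can be prescribed independently, and the same follows for maps from spaces of smaller dimension.

Now let $X^\alpha$ be a nonzero monomial of degree $u$, divisible by $X_v$ with $v\in B$. There is a form $F$ such that $F(\xi)$ restricts to $X^\alpha/X_v$ on the variables adjacent to $v$, and to zero on the variables adjacent to any other vertex of $B$. Then $(\sum_{v'\in B}X_{v'})F(\xi)=X^\alpha$.
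\end{proof}

\subsection{Proof for Lemma \ref{lem:low}}
\begin{proof}
Here $h$ is bounded by a fixed power of $q$. By \eqref{eq:window} we may assume $l:=\lfloor k/2\rfloor\ge10h^2$. Consider two families on $\cR$. The first sends $F$ to $(F\circ f,F\circ f')$, where $f,f'$ have degree at most $p$ and $f(0)=f'(0)$. The second also records the derivatives of $F$ at $f(0)$ in two directions, which are part of the parameter. Both satisfy Lemma \ref{lem:stat}(b).

Their generic ranks are $2h-1$ and $2h+1$. The upper bounds are clear. By Lemma \ref{lem:rough} and a translation, there is a map $\psi$ of degree at most $p$ with $\lfloor(m-2)/2\rfloor$ coordinates and $\psi(0)=0$, such that polynomials of degree at most $q$ in $\psi$ give all of $\cP_{pq}$. The bounds are attained by placing two copies of $\psi$ in disjoint sets of coordinates and using two further coordinates as the directions.

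Let $U$ be the row space of $l$ generic glued pairs, together with one half of another pair if $k$ is odd. If $(l+1)(2h-1)\le N-4h^2$, Lemma \ref{lem:stat} gives $\dim U=kh-l$. Otherwise it gives $\dim U\ge N-10h^2$. In both cases $\dim U+l\ge\min\{N,kh\}$. With all $2l$ derivatives added, the dimension is at least
\[
\min\{N,\ l(2h+1)-9h^2\}\ge\min\{N,kh\}.
\]
The pairs are exchangeable, so Lemma \ref{lem:rado} applies. It gives one direction $v$ for each pair such that the dimension is at least $\min\{N,kh\}$.

Replace $f'$ by $f'+\varepsilon v$ in each pair. The row space of the resulting $k$ components contains $F\mapsto\varepsilon^{-1}(F(f(0)+\varepsilon v)-F(f(0)))$, which tends to the chosen derivative. Letting $\varepsilon\to0$ proves the lemma.
\end{proof}

\subsection{Proof for Lemma \ref{lem:count}}
\begin{proof}
(i) Raising $\ell$ by one multiplies $N/N_0$ by at most $q+1$, and $\binom{q+K}{K}\le(q+1)^K$. This gives the first bound. The inequality $N\le N_0\binom{q+\ell}{\ell}$ gives $\ell\ge K$. Next, $(q+1)^\mu\ge N_0\ge N/(q+1)^{K+1}$, so $\mu\to\infty$ uniformly by \eqref{eq:growth}. Finally,
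\begin{equation}\label{eq:prod}
2\le\frac N{N_0}=\prod_{v=1}^q\Big(1+\frac\ell{\mu+v}\Big)
\end{equation}
gives $\ell\ge(\mu\ln2)/q$.

(ii) We have $t_i=\binom{\ell+i-1}{i}\binom{\mu+q-i}{\mu}$. Put $b_i=\binom{K+i-1}{i}$. The quantity
\[
(i+1)\Big(\frac{t_{i+1}}{t_i}-\frac{b_{i+1}}{b_i}\Big)=\ell-K-\frac{\mu(\ell+i)}{\mu+q-i}
\]
decreases with $i$. So $t_i/b_i$ is unimodal and starts at $N_0$. Thus the terms $t_i-N_0b_i$ are first nonnegative and then nonpositive. Their sum over $0\le i\le q$ is $N-N_0\binom{q+K}{K}\ge0$, so all partial sums are nonnegative. The term with $i=0$ vanishes. It remains to use $b_i\ge\frac Kr\binom{r+i-1}{i}$ for $i\ge1$, and $K\ge13r$.

(iii) For $q<q_0$ we have $t_*=0$. Let $q\ge q_0$ and $M=3(ar+2r+6)+K+2$. By (i) we may assume $\mu-1\ge2M$. If $\ell>(\mu-1)/2$, the product in \eqref{eq:prod} is at least $\prod_{v\le q}(1+M/(2M+1+v))$, which grows like $q^M$. For large $q_0$ this contradicts (i). Hence $\ell\le(\mu-1)/2$.

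The number of monomials of degree $v$ in $x$ is $\tau_v=\binom{\mu+v-1}{v}\binom{\ell+q-v}{\ell}$. For $1\le v\le q/2$,
\[
\frac{\tau_{v-1}}{\tau_v}\le\frac{v+\ell}{v+\mu-1}\le\frac{v+M}{v+2M}.
\]
The product of these bounds telescopes. For $v<u_0$ and large $q_0$ it gives
\[
\tau_v\le N\Big(\frac{u_0+2M}{q/2}\Big)^M\le Nq^{-M/3}.
\]
Sum over $v<u_0$ and use $\Pi\le q^{(a+1)r}$.
\end{proof}

\subsection{Proof for Lemma \ref{lem:cut}}
\begin{proof}
Since $p\ge s(L+r)$, \eqref{eq:grid} lets us prescribe all Taylor terms of order less than $L$ at all sites. For $0\le j<L$, choose a $k$-tuple $\xi_j$ of maps of degree at most $p$ whose Taylor expansion below order $L$ at site $i$ is the homogeneous part of degree $j$ of $(x_i,y_i)$. Put
\[
f_\varepsilon=\varepsilon^{-L}(\sigma,0)+\sum_{j<L}\varepsilon^{-j}\xi_j .
\]
As $\varepsilon\to0$, we have $\varepsilon^{qL}F\circ f_\varepsilon\to F^{\rm top}(\sigma,0)$. If $z_i$ is the grid point of site $i$, then on its component $f_\varepsilon(z_i+\varepsilon z)\to(x_i(z),y_i(z))$ coefficientwise. So \eqref{eq:limit} is a limit of linear maps that factor through $\Phi_{f_\varepsilon}$.
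\end{proof}

\subsection{Proof for Lemma \ref{lem:sea}}
\begin{proof}
Let $Q$ be the product of the $L$-fold dilate of the $(r-1)$-simplex and the $\Delta$-fold dilate of the $r$-simplex. Identify $A_u$ with the tensor product of the forms of degree $uL$ in $r$ new variables and $\cP_{u\Delta}$. Substituting $g_1,\ldots,g_r$ for the new variables gives surjections $(A_u)^k\to S_u$ that respect products. With constants depending only on $r$,
\[
k\dim A_1=O(kL^{r-1}s^r)=O(kp^r/L)=O(N/L),\qquad \dim S_q=O(q^{2r-1}N/L).
\]
Also $H(\mu,q)\ge N_0/(q+1)\ge N/(q+1)^{K+2}$. If $a$ is large, Lemma \ref{lem:rough} gives the surjectivity, and $\dim S_q\le N_0/2$.

Applying \eqref{eq:grid} with $j=qL$ and $t=pq$ gives $kh=\dim S_q+\kappa\Pi$. By \eqref{eq:window} and \eqref{eq:K}, $N/3\le\kappa\Pi\le2^rN$. Hence $\kappa\le2^rN/L\le N_0/4$ for large $a$, and $\kappa\ge2\Pi^2$ for large $m_0$. It follows that $3\le\zeta\le2N_0/\kappa\le6\Pi N_0/N$. Finally, \eqref{eq:K} gives
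\[
e\le2\zeta^{1/r}\le12qL(N_0/N)^{1/r}\le L/(20rq).\qedhere
\]
\end{proof}

\subsection{Proof for Lemma \ref{lem:stable}}
\begin{proof}
The group consists of the invertible maps $(x,y)\mapsto(Ax+By+b,\,A'y)$. It acts on patches by composition and on the $v_j$ through $A'$. This is a symmetry of $T^+$ as well as $T$, because the $x$-derivatives of $F\in\cI$ vanish on $\{y=0\}$. Some patch passes through any given point of $\R^m$, so $\rho(J)>0$ for $J\ne0$. Below, $\rho$ refers to $T$.

Let $\cR_{i,j}$ be the forms of degree $i$ in $x$ and $j\ge1$ in $y$, with $i+j\le q$. These spaces are separated by scalings and irreducible under $GL_\mu\times GL_\ell$. Thus an invariant $J$ is a sum of some of them. If it contains $\cR_{i,j}$ with $i\ge1$, it also contains $\cR_{i-1,j}$ and $\cR_{i-1,j+1}$. In particular, a proper invariant $J$ omits $\cR_{q-1,1}$.

\emph{Step 1: a test patch.} Put $L'=L-1-e\ge L/2$. By \eqref{eq:grid}, some $Y\in\cP_{re}$ equals $0$ on $Z$ and $1$ on the rest of $\{1,\ldots,e\}^r$. We construct a patch whose last $y$-coordinate is zero and for which
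\begin{equation}\label{eq:image}
T_\theta(\cR_{i,j})\supseteq\fg_e^j\,\cP_{iL+jL'}+Y^j\cP_{\lfloor L/2\rfloor}\qquad\text{whenever }i\ge u_0.
\end{equation}

If $q<q_0$, then $L$ is bounded. By Lemma \ref{lem:count}(i), we can let the coordinates of $x$ span $\cP_L$ and the first $\ell-1$ coordinates of $y$ span $\mathcal Y$. Since $\mathcal Y\supseteq\fg_e\cP_{L'}+Y\cP_{\lfloor L/2\rfloor}$, this gives \eqref{eq:image}.

If $q\ge q_0$, take $x$ generic. For $u_0\le i\le q$, the number $\pi(L)$ is bounded by a fixed power of $i$. By Lemma \ref{lem:rough} and \eqref{eq:growth}, the monomials of degree $i$ in $x$ span $\cP_{iL}$. Let the coordinates of $y$ be $Y$, the $r(r+1)$ products of a generator of $\fg_e$ with one of $1,z_1^{L'},\ldots,z_r^{L'}$, and zeros. There is room because $\ell\ge K$. A monomial of degree greater than $iL\ge rL'$ is divisible by some $z_t^{L'}$. Removing at most $j$ such factors proves \eqref{eq:image}.

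\emph{Step 2: ranks.} Suppose $J$ contains $\cR_{q-j',j'}$ and $\cR_{u_0,j}$, where $j\le j'\le q-u_0$. By \eqref{eq:grid} and \eqref{eq:image}, $T_\theta(J)$ contains $\fm_e^{j'}\cap\cP_{qL-j'}$, which has dimension $\pi(qL-j')-e^r\pi(j'-1)$.

Since $e(q+r-1)\le\lfloor L/2\rfloor$, the space $\cP_{\lfloor L/2\rfloor}$ maps onto $\R[z]/\fm_e^{j'}$. So the image of $T_\theta(J)$ in this quotient contains the ideal generated by $\fg_e^j$ and $Y^j$. That ideal imposes vanishing to order $j$ on $Z$ and nothing at the other grid points. Its dimension is $e^r\pi(j'-1)-\zeta\pi(j-1)$. Adding the two dimensions,
\begin{equation}\label{eq:rho}
\rho(J)\ge\pi(qL-j')-\zeta\,\pi(j-1).
\end{equation}

For $J=\cI$ and $j=j'=1$, the test patch has rank at least $w$. The rank is never larger, because $T_\theta F$ lies in $\cP_{qL-1}$ and vanishes on $Z$. For $T^+$, let each $v_j$ be the last coordinate vector. The last $y$-coordinate times a form of degree $q-1$ in $x$ is killed by the test patch, and such products give arbitrary values to the three derivatives. So $T^+$ has generic rank $\bar w:=w+3\le\Pi$.

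\emph{Step 3: condition (a).} For both families it suffices to prove
\begin{equation}\label{eq:stable}
\dim J<(N'-\bar w^2)\rho(J)/\bar w
\end{equation}
for every invariant $J$ with $0\ne J\ne\cI$. Put $\eta=1/(10q)$. Our choices give $N'-\bar w^2\ge(1-\eta)N$ and $r(e+1)\le\eta L$.

If $J$ contains no $\cR_{i,j}$ with $i\ge u_0$, then $\dim J\le t_*<N/(2\Pi)$, and \eqref{eq:stable} holds. Otherwise let $D$ be the largest $i+j$ among such summands.

Suppose $D<q$. By \eqref{eq:image}, $\rho(J)\ge\pi(DL')$. Therefore
\[
\rho(J)/\bar w\ge(DL'/(qL))^r\ge(1-\eta)(D/q)^r .
\]
On the other hand, \eqref{eq:ratio} and Lemma \ref{lem:count}(iii) give
\[
\dim J\le N\prod_{v=D+1}^q\Big(1+\frac mv\Big)^{-1}+t_*\le N\Big(\frac Dq\Big)^r\Big(\frac q{q+1}+\eta\Big).
\]
Since $3\eta<1/(q+1)$, \eqref{eq:stable} follows.

Suppose $D=q$. Then $J\supseteq\cR_{q-j',j'}$ for some $j'\le q-u_0$, and hence $J\supseteq\cR_{u_0,j'}$. Let $j$ be least with $J\supseteq\cR_{u_0,j}$. We have $\pi(qL-q)\ge(1-r/L)\Pi$, so \eqref{eq:rho} gives
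\[
\bar w-\rho(J)\le3+r\Pi/L+\zeta(\pi(j-1)-1).
\]
By Lemma \ref{lem:sea}, $\bar w\ge\Pi/2$ and $N\zeta/\bar w\le12N_0$. We may assume $\bar w^2\le N/L$. The right side of \eqref{eq:stable} is thus at least
\[
N'-(2r+7)N/L-12N_0(\pi(j-1)-1).
\]
Take $a$ so large that $(2r+8)N/L<N_0/q$, which Lemma \ref{lem:count}(i) allows.

If $j=1$, we use that $J$ omits $\cR_{q-1,1}$, the largest of the $q$ spaces $\cR_{i,1}$. This gives $N'-\dim J\ge t_1/q\ge N_0/q$. If $j\ge2$, then $J$ omits every $\cR_{i,j''}$ with $i\ge u_0$ and $j''<j$. Lemma \ref{lem:count} gives
\[
N'-\dim J\ge13N_0(\pi(j-1)-1)-N/L.
\]
In both cases \eqref{eq:stable} holds.
\end{proof}

\subsection{Proof for Theorem \ref{thm:main}}
\begin{proof}
(i) For $q=1$, the image of $\Phi_f$ is spanned by $1$ and $m$ generic elements, and the claim is clear. Let $q\ge2$.

If $kh\le N/2$, increase $k$ until $N/2<kh\le N$. Surjectivity for more components implies it for fewer. If $kh>2^rN$, decrease $k$ one step at a time, and then $p$ once $k=1$, until $kh\le2^rN$ for the first time. This happens because $h\le N$ for $p=1$. Each step divides $kh$ by at most $2^r$, so still $kh>N$. Injectivity for the smaller parameters implies it for the original ones. Hence we may assume \eqref{eq:window}, and by Lemma \ref{lem:low} also $p\ge(L+r)^2$.

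Choose the following generically: $\sigma\in(S_1)^\mu$ and, for each site $i$, the terms of $x_i$ of degree less than $L$, a map $y_i\in\mathcal Y^\ell$, and three directions $v_{i,j}$. The part of degree $L$ of $x_i$ comes from $\sigma$, as in Lemma \ref{lem:cut}. This choice has two properties.

First, the resulting parameters $\theta_1,\ldots,\theta_\kappa$ are jointly generic. Indeed, $g_1,\ldots,g_r$ are local coordinates at every grid point, and $\cP_\Delta$ takes arbitrary values on the grid. So the Taylor terms of order $L$ of $\sigma$ can be prescribed independently at all sites.

Second, for fixed $\sigma$ the $\kappa\zeta$ points $x_i(P)$, $P\in Z$, can be prescribed arbitrarily in $\R^\mu$, by \eqref{eq:grid}. The coordinates of $F^{\rm top}(\sigma,0)$ span a space of functionals of dimension $\dim S_q$, by Lemma \ref{lem:sea}. These functionals lie in the $N_0$-dimensional space $\cI^\perp$, which is spanned by evaluations at points of $\{y=0\}$. So evaluations at \emph{any} $N_0-\dim S_q$ of the points $(x_i(P),0)$ complete them to a spanning set of $\cI^\perp$.

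The number of surplus points is $l=\kappa\zeta-(N_0-\dim S_q)$. By Lemma \ref{lem:sea},
\begin{equation}\label{eq:total}
\kappa\le l<2\kappa,\qquad N_0+\kappa w+l=kh .
\end{equation}
Let $\varrho$ and $\varrho^+$ be the ranks on $\cI$ of $(T_{\theta_i})_i$ and $(T^+_{\theta_i})_i$. We apply Lemmas \ref{lem:stat} and \ref{lem:stable}, using $\kappa\ge2\Pi^2$. They give $\varrho^+\ge\min\{N',\kappa w+2\kappa\}$. They also give $\varrho=\kappa w$ if $\kappa w\le N'-w^2$, and $\varrho\ge N'-2w^2\ge N'-l$ otherwise.

Adding derivative functionals greedily, we find a set $B$ of exactly $l$ of the $3\kappa$ pairs $(i,j)$ such that the patches and the derivatives indexed by $B$ have rank
\begin{equation}\label{eq:greedy}
\min\{\varrho+l,\ \varrho^+\}\ge\min\{N',\ \kappa w+l\}
\end{equation}
on $\cI$. Let $\lambda_j\in\cP_{L-1}$ equal $1$ at $P_j$ and $0$ on the rest of $Z$. Apply Lemma \ref{lem:cut} with $y_i$ replaced by
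\[
y_i^\varepsilon=y_i+\varepsilon\sum_{j:(i,j)\in B}\lambda_jv_{i,j}.
\]
Exactly $N_0-\dim S_q$ of the $\kappa\zeta$ points are not moved. So the row space of \eqref{eq:limit} contains $\cI^\perp$. For $(i,j)\in B$ it therefore contains
\[
F\mapsto\varepsilon^{-1}\big(F(x_i(P_j),\varepsilon v_{i,j})-F(x_i(P_j),0)\big).
\]
It also contains the coefficients of $F(x_i,y_i^\varepsilon)$. Let $\varepsilon\to0$. By \eqref{eq:greedy} and \eqref{eq:total}, the generic rank of $\Phi_f$ is at least
\[
N_0+\min\{N',\kappa w+l\}=\min\{N,kh\}.
\]

(ii) The rank of $\phi(\bm X)$ is that of the evaluations on $\cR$ at the columns of $\bm X$. Let $Y_j$ be the set of evaluations at points of $f^{(j)}(\R^r)$. By (i), for generic $f$ any $i$ of these sets span dimension $\min\{N,ih\}$. Lemma \ref{lem:rado} with $U=0$ and $t=n/k$ gives latent vectors for which the rank is $\min\{N,n,kh\}$. This is the largest possible value, so it is attained generically, and hence almost surely.
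\end{proof}

\subsection{Proof for Corollary \ref{cor:tasks}}
\begin{proof}
An exact factorization needs at least $\textup{rank}(\phi(\bm X))=\min\{N,kh\}$ atoms, and suitable columns of $\bm X$ attain this. In a minimal one, the columns of $\phi(\bm D)$ are a basis of $\textup{range}(\phi(\bm X))$. Hence $\bm A$ is the orthogonal projector onto the row space of $\phi(\bm X)$.

This projector is block diagonal for a partition of the columns exactly when the feature spans of the parts are independent. Within one cluster, any $\min\{N,h\}$ feature vectors form a basis of its span, and there are more vectors than that. So no such partition splits a cluster. A union of $j$ clusters has rank $\min\{N,jh\}$. If $kh\le N$, the clusters are therefore independent. If $kh>N$ and $0<j<k$, then $\min\{N,jh\}+\min\{N,(k-j)h\}>N$, so the graph is connected. In that case $\phi(\bm D)$ also has full row rank, and $\bm e=\bm0$ is always feasible. This proves (i) and (ii).

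For (iii), we first note that for generic $f$ any $2r+1$ coordinates are injective on the disjoint union of $k$ copies of $\mathbb{C}^r$. Indeed, pairs of distinct points form a set of dimension $2r$, and agreement at a given pair imposes $2r+1$ independent linear conditions on the coefficients. So distinct points of $\mathcal M$ differ in at least $m-2r$ coordinates. By conjugation, a real point of $f^{(j)}(\mathbb{C}^r)$ lies in $\mathcal M$.

Let $\bm x\in\R^m\setminus\mathcal M$. For each $j$, the homogenizations of the polynomials $f^{(j)}_i-x_i$, $1\le i\le m$, have no common zero in complex projective space. At infinity this holds because the top-degree parts are generic. Macaulay's theorem \cite{Mac} states that forms of degree $p$ in $r+1$ variables with no common projective zero generate all forms of degree at least $(r+1)(p-1)+1$. Since $q\ge r+1$, there are $\psi^{(j)}_i\in\cP_{p(q-1)}$ with
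\[
\sum_i(f^{(j)}_i-x_i)\psi^{(j)}_i=1 .
\]
Since $q-1\ge q^*$, Theorem \ref{thm:main} gives polynomials $F_i$ of degree at most $q-1$ with $F_i\circ f^{(j)}=\psi_i^{(j)}$ for all $j$. Then $1-\sum_i(v_i-x_i)F_i(\bm v)$ belongs to $\cR$, vanishes on $\mathcal M$, and equals $1$ at $\bm v=\bm x$. Thus $\phi(\bm x)\notin\textup{range}(\phi(\bm D))$.

Conversely, that range contains $\phi(\mathcal M)$, because $\phi(\bm X)$ already has the rank of $\Phi_f$. So the atoms lie on $\mathcal M$, and the constraint in \eqref{eq:decode} says exactly that $\hat{\bm x}-\bm e\in\mathcal M$. The distance bound $m-2r$ gives uniqueness.
\end{proof}

\begin{thebibliography}{23}
\bibitem{RPCA} E.~J. Cand\`es, X.~Li, Y.~Ma, and J.~Wright, ``Robust principal component analysis?'' \emph{J. ACM}, vol.~58, no.~3, 2011.
\bibitem{FYU} J.~Fan, C.~Yang, and M.~Udell, ``Robust non-linear matrix factorization for dictionary learning, denoising, and clustering,'' arXiv:2005.01317, 2020.
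\bibitem{FU} J.~Fan and M.~Udell, ``Online high rank matrix completion,'' in \emph{Proc. CVPR}, 2019, pp. 8690--8698.
\bibitem{GPCA} R.~Vidal, Y.~Ma, and S.~Sastry, ``Generalized principal component analysis (GPCA),'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~27, no.~12, 2005.
\bibitem{VMC} G.~Ongie, R.~Willett, R.~D. Nowak, and L.~Balzano, ``Algebraic variety models for high-rank matrix completion,'' in \emph{Proc. ICML}, 2017.
\bibitem{LADMC} G.~Ongie, D.~Pimentel-Alarc\'on, L.~Balzano, R.~Willett, and R.~D. Nowak, ``Tensor methods for nonlinear matrix completion,'' arXiv:1804.10266, 2018.
\bibitem{AP} J.~M. Altschuler and P.~A. Parrilo, ``Kernel approximation on algebraic varieties,'' arXiv:2106.02755, 2021.
\bibitem{Hir} A.~Hirschowitz, ``Sur la postulation g\'en\'erique des courbes rationnelles,'' \emph{Acta Math.}, vol.~146, 1981.
\bibitem{BE} E.~Ballico and Ph.~Ellia, ``The maximal rank conjecture for non-special curves in $\mathbb{P}^n$,'' \emph{Math. Z.}, vol.~196, 1987.
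\bibitem{Lar} E.~Larson, ``The maximal rank conjecture,'' arXiv:1711.04906, 2017.
\bibitem{HH} R.~Hartshorne and A.~Hirschowitz, ``Droites en position g\'en\'erale dans l'espace projectif,'' in \emph{Algebraic Geometry}, Lecture Notes in Math., vol.~961. Springer, 1982.
\bibitem{CCG} E.~Carlini, M.~V. Catalisano, and A.~V. Geramita, ``Bipolynomial Hilbert functions,'' \emph{J. Algebra}, vol.~324, 2010.
\bibitem{HHT} X.~Hong, Y.-S. Huang, and M.~Tsakiris, ``A sublinear bound for the regularity of subspace arrangements,'' arXiv:2607.18892, 2026.
\bibitem{BC} M.~Boij and A.~Conca, ``On Fr\"oberg--Macaulay conjectures for algebras,'' \emph{Rend. Istit. Mat. Univ. Trieste}, vol.~50, 2018.
\bibitem{Adl} B.~\AA dlandsvik, ``Joins and higher secant varieties,'' \emph{Math. Scand.}, vol.~61, 1987.
\bibitem{Nen} G.~Nenashev, ``A note on Fr\"oberg's conjecture for forms of equal degrees,'' \emph{C. R. Math.}, vol.~355, 2017.
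\bibitem{BlC} A.~Taveira Blomenhofer and A.~Casarotti, ``Nondefectivity of invariant secant varieties,'' arXiv:2312.12335, 2023.
\bibitem{AH} J.~Alexander and A.~Hirschowitz, ``An asymptotic vanishing theorem for generic unions of multiple points,'' \emph{Invent. Math.}, vol.~140, 2000.
\bibitem{Ful} W.~Fulton, \emph{Intersection Theory}, 2nd~ed. Springer, 1998.
\bibitem{CK} J.~P. Costeira and T.~Kanade, ``A multibody factorization method for independently moving objects,'' \emph{Int. J. Comput. Vis.}, vol.~29, 1998.
\bibitem{Oxl} J.~Oxley, \emph{Matroid Theory}, 2nd~ed. Oxford University Press, 2011.
\bibitem{LP} T.~Lam and A.~Postnikov, ``Alcoved polytopes, I,'' \emph{Discrete Comput. Geom.}, vol.~38, 2007.
\bibitem{Mac} F.~S. Macaulay, \emph{The Algebraic Theory of Modular Systems}. Cambridge University Press, 1916.
\end{thebibliography}

\end{document}
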